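# Critical Sampling Rates for Online Convex Optimization with Band-Limited Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a time-varying convex loss must be sampled for a discrete-time algorithm to keep the small regret of continuous-time dynamics. The losses are smooth, their gradients are bounded and band-limited in time, and the algorithm sees one gradient per round, at the point it plays. Let $\theta\in(0,1]$ be the Nyquist rate divided by the sampling rate. With unconstrained decisions, a momentum method has static regret independent of the horizon $T$ for every $\theta<1$, whereas order $\sqrt T$ is unavoidable at $\theta=1$. Bounded regret is also obtained for every agent of a fixed connected network. When decisions must stay in a compact convex set, the critical value becomes $\theta_*=\frac2\pi\arcsin\frac13$. We prove that the dimension-free minimax regret of deterministic algorithms is $O(\log T)$ for $\theta<\theta_*$, and is $T^{\theta/2}$ up to logarithmic factors for $\theta>\theta_*$. The regret exponent therefore jumps at about $4.62$ times the Nyquist rate. The single value $\theta=\theta_*$ is left open.

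## I. Introduction

Online convex optimization models decisions made while the objective keeps changing, as in tracking, resource allocation and machine learning. In round $t$ an algorithm plays $x_t$, pays $f_t(x_t)$ and observes $\nabla f_t(x_t)$. Its static regret is its total loss minus that of the best fixed decision. Online Gradient Descent has regret $O(\sqrt T)$ [2], which is optimal for arbitrary convex losses with bounded gradients [3]. The optimal order in $T$ is the same over networks [4].

Continuous time behaves differently, since the growth of the regret can be traced to the discretization step [5]. Sun and Hu [1] showed that an online version of the continuous-time Nesterov method has static regret independent of $T$ under boundedness assumptions. They also gave an $O(\sqrt T)$ bound for a distributed version. Their dynamics read the gradient at every instant, and they name discretization and constraints as directions for future work. A frequency-domain study of continuous-time learning dynamics appears in [6].

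A sampled algorithm needs some regularity in time. A bound on the time derivative still allows the samples to contain small independent noise. The classical hypothesis of sampling theory is bounded bandwidth, and all the examples in [1] satisfy it.

Existing methods do not settle this case. Gradient-variation bounds [7]–[9] remain of order $\sqrt T$ for a single sinusoid. Optimistic methods [10] and methods with hints [11], [12] benefit from predictions of the next gradient, and band-limited sequences are predictable [13]. However, the observed sequence $\nabla f_t(x_t)$ need not be band-limited, because $x_t$ moves. The algorithm must move to have small regret, and moving spoils the data needed for prediction.

This leads to the following question: *At what sampling rate can one gradient per round give the regret of continuous time, and how do constraints and communication change the answer?*

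We consider smooth convex losses with bounded band-limited gradients and known bandwidth. There are three contributions, summarized in Table I.

(1) With unconstrained decisions, the critical rate is the Nyquist rate. For $\theta<1$, a momentum method has $O(1)$ static regret. Its dynamic regret is $O(1+V_T)$ against comparators of path length $V_T$ in a bounded set. Without band limitation the optimal dynamic order is $\sqrt{T(1+V_T)}$ [14].

(2) The main result concerns constrained decisions. For deterministic algorithms in unrestricted dimension, we determine the minimax regret exponent at every $\theta\ne\theta_*$. It is $0$ below $\theta_*\approx0.216$ and $\theta/2$ above it. The lower bound holds for exactly band-limited losses and exact gradients. Its proof uses the Askey–Gasper inequality [15].

(3) On a fixed connected graph with unconstrained decisions, every agent can have $O(1)$ static regret for each $\theta<1$, using one exchange with its neighbors per round.

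**Table I. Static regret bounds and conditions**

| Method | Regret | Conditions |
|---|---|---|
| Continuous-time Nesterov [1] | $O(1)$ | Continuous feedback, boundedness assumptions |
| Online Gradient Descent [2] | $O(\sqrt T)$ | Constrained, any $\theta$ |
| Theorems 1 and 4 | $O(1)$ | Unconstrained, $\theta<1$ |
| Theorem 2 | $O(\log T)$ | Constrained, $\theta<\theta_*$ |
| Theorems 2 and 3 | $T^{\theta/2}$ up to logarithms, minimax | Constrained, $\theta>\theta_*$, deterministic, unrestricted dimension |

Section II collects the analytic tools. Sections III, IV and V treat the unconstrained, constrained and distributed problems. Section VI lists what remains open.

## II. Notations and Preliminaries

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$. For sequences on $\mathbb Z$ we use the norms $\|\cdot\|_p$, convolution $*$, and the transform $\hat q(z)=\sum_jq_jz^j$. Put $\Gamma_\phi=\{e^{i\omega}:|\omega|\le\phi\}$. Its complement in the unit circle is called the *gap*. We write $\Lambda=\log T$. The positive constants $c,C$ depend only on $\theta$ and may change from line to line.

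**Band-Limited Sequences.** A bounded sequence $b$ is *$\theta$-band-limited* if $q*b=0$ for every $q\in\ell^1$ whose transform vanishes on a neighborhood of $\Gamma_{\pi\theta}$ in the circle. A bounded signal with spectrum in $[-\Omega,\Omega]$, sampled with period $T_s\le\pi/\Omega$, gives $\theta=\Omega T_s/\pi$. At $\theta=1$ every bounded sequence qualifies.

If $b$ is $\theta$-band-limited, $\sum_j|j||q_j|<\infty$ and $0<\delta<\pi(1-\theta)$, then

$$\|q*b\|_\infty\le C\delta^{-1}\max_{\Gamma_{\pi\theta+\delta}}\big(|\hat q|+|\hat q'|\big)\,\|b\|_\infty. \tag{1}$$

To see this, multiply $\hat q$ by a $(2/\delta)$-Lipschitz cutoff equal to $1$ on $\Gamma_{\pi\theta+\delta/2}$ and $0$ off $\Gamma_{\pi\theta+\delta}$. This does not change $q*b$. Then bound the $\ell^1$ norm of the new filter by the $L^2$ norms of its transform and of the derivative of its transform.

**Functions Attached to an Arc.** Let $\phi$ range over a compact subset of $(0,\pi)$ determined by $\theta$. Put $s=\sin(\phi/2)$ and $Q(z)=1-2z\cos\phi+z^2$. In the unit disc, define $\Psi$ by

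$$\Psi(0)=\frac\phi\pi,\qquad \Psi'(z)=\frac{2\sin\phi}{\pi Q(z)}. \tag{2}$$

Then $\operatorname{Re}\Psi\in(0,1)$ is the Poisson integral of the indicator of $\Gamma_\phi$. If $|z|=1$ and $z$ is at angular distance at least $\delta$ from $e^{\pm i\phi}$, the Poisson kernel gives

$$|\operatorname{Re}\Psi(\rho z)-1_{\Gamma_\phi}(z)|\le C(1-\rho)/\delta,\qquad 0<\rho<1. \tag{3}$$

Let $R=\sqrt Q$ on $\mathbb C\setminus\Gamma_\phi$, with $R(0)=1$. The map

$$w=\Phi(z)=\frac{1-z+R(z)}{2s},\qquad\text{with inverse}\qquad z=\frac{w(1-sw)}{w-s}, \tag{4}$$

takes $\mathbb C\setminus\Gamma_\phi$ conformally onto $\{|w|>1\}$.

For a polynomial $p$ of degree at most $B$, where $B\ge1$, the Bernstein–Walsh inequality [16] states that $|p(z)|\le|\Phi(z)|^B\max_{\Gamma_\phi}|p|$. Near the arc, $|\Phi|\le1+C\operatorname{dist}(z,\Gamma_\phi)^{1/2}$. Cauchy's estimate therefore gives $|p'|\le CB^2\max_{\Gamma_\phi}|p|$ on the arc, so $|p|$ exceeds half its maximum on a subarc of length $cB^{-2}$. Hence

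$$|p(z)|\le CB\,|\Phi(z)|^B\,\|p\|_{L^2(\Gamma_\phi)}. \tag{5}$$

Finally, for $z$ in the gap and $1/2\le\rho<1$,

$$|\Phi(\rho z)|\ge\sqrt\rho\,|\Phi(z)|,\qquad -\frac{\Phi'(\rho)}{\Phi(\rho)}=\frac{1-s}{2s}+O(1-\rho). \tag{6}$$

For the first relation, $\log|\Phi(z)|$ is a constant plus the average of $\log|z-\zeta|$ over the equilibrium measure of the arc, and $|\rho z-\zeta|^2=(1-\rho)^2+\rho|z-\zeta|^2$. The second follows from $R(1^-)=2s$ and $R'(1^-)=s$.

## III. Unconstrained Online Optimization

### A. Problem Formulation and Regrets

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter at most $D$. In round $t=1,\dots,T$ the algorithm plays $x_t$ and observes $g_t=\nabla f_t(x_t)$. We set $g_t=0$ for all other $t$. For comparators $u_t\in\mathcal C$ with $V_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$, the static and dynamic regrets are

$$\mathcal R_s(T)=\max_{u\in\mathcal C}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathcal R_d(T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big). \tag{7}$$

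In this section $x_t$ may be any point of $\mathbb R^d$.

**Assumption 1.** Each $f_t:\mathbb R^d\to\mathbb R$, $t\in\mathbb Z$, is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** For each $x\in\mathcal C$, the sequence $(\nabla f_t(x))_{t\in\mathbb Z}$ is $\theta$-band-limited and bounded in norm by $G$.

We need the effect of a filter on gradients taken along a path. Suppose $q\in\ell^1$ satisfies $\|q*b\|_\infty\le\varepsilon\|b\|_\infty$ for all $\theta$-band-limited $b$. Given $u_1,\dots,u_T\in\mathcal C$, let $v_t=\nabla f_t(u_t)$ on $[1,T]$ and $v_t=0$ elsewhere. Put $d_j^2=\sum\|u_t-u_{t-j}\|^2$, summed over $t$ with $t,t-j\in[1,T]$. Then

$$\|q*v\|_2\le\varepsilon G\sqrt T+\sum_j|q_j|\big(Ld_j+G\sqrt{2|j|}\big). \tag{8}$$

Indeed, let $v_t^{(j)}=\nabla f_{t-j}(u_t)$ for $t\in[1,T]$, and zero otherwise. Then $\|\sum_jq_jv^{(j)}\|_2\le\varepsilon G\sqrt T$ and $\|v_{\cdot-j}-v^{(j)}\|_2\le Ld_j+G\sqrt{2|j|}$.

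### B. Algorithm Design

Let $\Delta=1-\theta>0$, $\eta=\Delta/(256L)$ and $a=\Delta/16$. Put $\rho_1=\frac{1-a}{1+a}$ and $\rho_2=\frac{1-4a}{1+4a}$. Starting from $y_1\in\mathcal C$ and $m_1^{(1)}=m_1^{(2)}=0$, run

$$\begin{aligned}x_t&=y_t+\eta\big(2m_t^{(1)}-m_t^{(2)}\big),\\ y_{t+1}&=\Pi_{\mathcal C}(y_t-\eta g_t),\qquad m_{t+1}^{(i)}=-\rho_i\big(m_t^{(i)}+g_t\big).\end{aligned} \tag{9}$$

Adding a correction to a base method so as to cancel its regret is an idea of Cutkosky [12]. Here the correction comes from a fixed filter with negative momentum.

### C. Static and Dynamic Regret

Put $\psi_j=2(-\rho_1)^{|j|}-(-\rho_2)^{|j|}$. Then $\psi_0=1$ and $x_t-y_t=\eta\sum_{j\ge1}\psi_jg_{t-j}$. The standard analysis of projected gradient descent [2] gives

$$\sum_t\langle g_t,y_t-u_t\rangle\le\frac{D^2+2DV_T}{2\eta}+\frac\eta2\|g\|_2^2 .$$

As in [8], we keep the negative term in the inequality $f_t(x_t)-f_t(u_t)\le\langle g_t,x_t-u_t\rangle-\frac1{2L}\|g_t-v_t\|^2$. Summing and using Parseval's identity,

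$$\mathcal R_d(T)\le\frac{D^2+2DV_T}{2\eta}+\frac\eta2\int_{-\pi}^{\pi}\hat\psi\,\|\hat g\|^2\frac{d\omega}{2\pi}-\frac{\|g-v\|_2^2}{2L}. \tag{10}$$

At the frequency $\omega=\pi+\xi$, with $|\xi|<\pi$,

$$\hat\psi=\frac1{\cos^2(\xi/2)}\left(\frac{2a}{a^2+\tan^2(\xi/2)}-\frac{4a}{16a^2+\tan^2(\xi/2)}\right).$$

Thus $\hat\psi\le32/\Delta$ everywhere. Moreover $\hat\psi\le0$ when $\tan^2(\xi/2)\ge14a^2$, and in particular when $|\xi|\ge\Delta/2$.

Let $\varphi_j$ be the Fourier coefficients of $\cos(2\xi/\Delta)1_{|\xi|\le\pi\Delta/4}$, normalized in $\ell^2$, and put $q_j=(-1)^j|\varphi_j|^2$. Then

$$\sum_j|q_j|=1,\qquad \sum_jj^2|q_j|=4/\Delta^2.$$

The transform $\hat q$ vanishes for $|\xi|\ge\pi\Delta/2$, so (8) applies with $\varepsilon=0$. Also $\hat q=\sum_j|q_j|\cos j\xi\ge1/2$ for $|\xi|\le\Delta/2$. Therefore $\hat\psi\le(128/\Delta)|\hat q|^2$, and the integral term in (10) is at most

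$$\frac{64\eta}\Delta\|q*g\|_2^2\le\frac1{2L}\big(\|q*v\|_2^2+\|g-v\|_2^2\big). \tag{11}$$

Since $d_j^2\le|j|DV_T$ and $\sum_j|q_j|\sqrt{|j|}\le\sqrt{2/\Delta}$, inequality (8) gives $\|q*v\|_2^2\le4(L^2DV_T+2G^2)/\Delta$. Substitution in (10) proves the first result.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\theta<1$. For all $T$ and all comparators in $\mathcal C$, the unconstrained method (9) satisfies*

$$\mathcal R_d(T)\le\frac{128LD^2+258LDV_T+4G^2/L}{1-\theta}. \tag{12}$$

*In particular, $\mathcal R_s(T)$ is bounded above independently of $T$.*

**Remark 1.** The condition $\theta<1$ is necessary, by the classical argument [3]. At $\theta=1$, take linear losses with unit gradients, each orthogonal to the current decision and to the earlier gradients. The regret against the centered ball of radius $1/2$ is $\sqrt T/2$.

**Remark 2.** If the projection in (9) is removed, the same proof bounds the regret against any fixed $u\in\mathbb R^d$, with $D=\|u-y_1\|$. Assumption 2 is then needed only at $u$. As in [1], no compact set or global gradient bound is required.

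## IV. Constrained Online Optimization

### A. Problem Formulation and Regrets

We now require $x_t\in\mathcal C$ and normalize $L=G=D=1$. Define

$$\mathcal R_\theta^*(T)=\sup_{d,\;\mathcal C}\ \inf_{\text{algorithms}}\ \sup_{(f_t)}\ \mathcal R_s(T).$$

The algorithms are deterministic and know $\mathcal C$, $\theta$ and $T$. The losses satisfy Assumptions 1 and 2. At $\theta=1$, Remark 1 and [2] give $\mathcal R_1^*(T)=\Theta(\sqrt T)$. In the derivations below, $\theta<1$ is fixed and $T$ is large.

The threshold has a simple interpretation. Holding the decision for $B$ rounds gives $B$ exact samples of one band-limited signal. These predict about $\frac{1-s}{2s}B$ further samples, where $s=\sin(\pi\theta/2)$. The procedure sustains itself when this factor exceeds $1$, that is, when $s<1/3$.

### B. Algorithm Design

Both upper bounds use optimistic gradient descent [7], [10]. Given vectors $\gamma_k$ and predictions $\tilde\gamma_k$, it plays $\bar x_k$ and updates $y_k$ by

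$$\bar x_k=\Pi_{\mathcal C}(y_k-\eta\tilde\gamma_k),\qquad y_{k+1}=\Pi_{\mathcal C}(y_k-\eta\gamma_k). \tag{13}$$

For $y_1,u\in\mathcal C$, its standard guarantee is

$$\sum_k\langle\gamma_k,\bar x_k-u\rangle\le\frac1{2\eta}+\eta\sum_k\|\gamma_k-\tilde\gamma_k\|^2-\frac1{4\eta}\sum_{k\ge2}\|\bar x_k-\bar x_{k-1}\|^2. \tag{14}$$

The first method applies (13) once per round. The second applies it once per block and holds the decision within each block.

### C. Static Regret

*Updating every round.* Take $\phi=\pi\theta+2/\Lambda$ and $\rho=1-\Lambda^{-2}$. Following Szegő's solution of the prediction problem [17], use the outer function

$$\hat p(z)=\exp\Big(\tfrac\Lambda2\big(\Psi(0)-\Psi(\rho z)\big)\Big).$$

We have $p_0=1$, and $|\hat p|\le2T^{\theta/2}$ for $|z|<1/\rho$. Hence $|p_j|\le2T^{\theta/2}\rho^j$. By (2) and (3),

$$|\hat p|+|\hat p'|\le\Lambda^CT^{(\theta-1)/2}\quad\text{on }\Gamma_{\pi\theta+1/\Lambda}.$$

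Set $\gamma_t=g_t$ and $\tilde\gamma_t=-\sum_{j\ge1}p_jg_{t-j}$, so that the prediction error is $(p*g)_t$. From (1), (8) and $d_j\le|j|d_1$,

$$\|p*g\|_2^2\le M^2\Big(1+\sum_{t\ge2}\|x_t-x_{t-1}\|^2\Big),\qquad M=\Lambda^CT^{\theta/2}.$$

With $\eta=1/(2M)$, convexity and (14) give $\mathcal R_s(T)\le3M/2$.

*Holding the decision.* Let $\theta<\theta_*$, and fix $\phi>\pi\theta$ with $s<1/3$. The function $\varrho^2(1-s\varrho)/(\varrho-s)$ equals $1$ at $\varrho=1$, where its derivative is $(1-3s)/(1-s)>0$. Fix $\varrho\in(1,1/s)$ at which its value $\mu$ exceeds $1$. Note that $\mu<\varrho$.

The curve $\Sigma=\{|\Phi|=\varrho\}$ surrounds $\Gamma_\phi$ but not the origin, since $\Phi(0)=1/s$. By (4) and the identity $|w-s|^2-|1-sw|^2=(1-s^2)(|w|^2-1)$, we have $|\zeta|\ge\mu/\varrho$ on $\Sigma$, and $|z|\le|\Phi(z)|$ everywhere.

The numbers $\Phi$ and $-z/\Phi$ are the roots of $sw^2-(1-z)w-sz=0$. Hence $Z_B=\Phi^B+(-z/\Phi)^B$ is a polynomial of degree at most $B$, and $|Z_B-\Phi^B|\le1$. For $1\le j\le B$, define the real polynomial of degree less than $B$

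$$r_j(z)=\frac1{2\pi i}\oint_\Sigma\frac{Z_B(\zeta)-Z_B(z)}{Z_B(\zeta)(\zeta-z)}\,\zeta^{-j}\,d\zeta.$$

On the neighborhood $\{|\Phi|\le\sqrt\mu\}$ of the arc, Cauchy's formula yields

$$|z^{-j}-r_j(z)|\le C\,\frac{\mu^{B/2}(\varrho/\mu)^B}{\varrho^B-1}\le C\mu^{-B/2}. \tag{15}$$

By Cauchy's estimate and (1), the filter with transform $1-z^jr_j(z)$ reduces the supremum norm of every $\theta$-band-limited sequence by a factor $Ce^{-cB}$. Thus $B$ consecutive samples predict each of the next $B$ samples with error at most $Ce^{-cB}$.

Use blocks of length $B=\lceil C\Lambda\rceil$, the last possibly shorter, and play $\bar x_k$ throughout block $k$. Let $\gamma_k$ be the sum of the gradients observed in that block. Let $\tilde\gamma_1=0$. For $k\ge2$, let $\tilde\gamma_k$ be the predicted sum of $\nabla f_t(\bar x_{k-1})$ over block $k$. Then $\|\gamma_1\|\le B$ and

$$\|\gamma_k-\tilde\gamma_k\|\le B\|\bar x_k-\bar x_{k-1}\|+1/T,\qquad k\ge2.$$

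With $\eta=1/(3B)$, inequality (14) gives $\mathcal R_s(T)\le3B$.

**Theorem 2.** *For every $\theta\in(0,1]$ and all large $T$, $\mathcal R_\theta^*(T)\le T^{\theta/2}(\log T)^C$. If $\theta<\theta_*$, then $\mathcal R_\theta^*(T)\le C\log T$.*

### D. Nonnegative Pulses

For the rest of this section let $\theta_*<\theta<1$ and $\phi=\pi\theta-1/\Lambda$. Since $\sin(\pi\theta/2)>1/3$, there is a constant $\epsilon>0$ such that, for large $T$,

$$(1+\epsilon)\frac{1-s}{2s}\le1-5\epsilon.$$

Put $B(n)=\lceil(1+\epsilon)(n+1)\rceil$ and $N=\lceil\Lambda^3\rceil$. We construct a nonnegative pulse that is large at time $0$. After a small perturbation it is band-limited and vanishes on any prescribed window of length $B(n)$ before time $-n$.

*Step 1: A large first entry.* We claim that there is a probability sequence $h$ on $\{0,1,\dots\}$ with

$$h_0\ge\Lambda^{-C}T^{(\theta-1)/2},\qquad \sum_jjh_j\le C\Lambda^2,\qquad |\hat h|\le\Lambda^CT^{-1/2}\ \text{ on the gap}. \tag{16}$$

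In this step only, $Q$ and $\Psi$ refer to the angle $\phi'=\phi-1/\Lambda$. Put $e_j=(2+2\cos\phi')j+\Lambda\sin\phi'/\pi$. Starting from $H_{-1}=J_0=0$ and $H_0=1$, define

$$J_{j+1}+J_j=e_jH_j,\qquad (j+1)H_{j+1}-jH_{j-1}=J_{j+1}-J_j.$$

Let $W_j=je_jH_jH_{j-1}-J_j^2$. Multiplying the two recurrences gives

$$(j+1)e_jH_jH_{j+1}=W_j+J_{j+1}^2,\qquad W_{j+1}=W_j+(j+1)(e_{j+1}-e_j)H_jH_{j+1}.$$

Since $W_0=0$ and $H_1=e_0>0$, induction shows that $H_j>0$ and $W_j>0$ for all $j\ge1$.

The generating functions satisfy

$$(1+z)\hat J/z=(2+2\cos\phi')z\hat H'+e_0\hat H,\qquad (1-z^2)\hat H'-z\hat H=(1-z)\hat J/z.$$

Eliminating $\hat J$ gives

$$\frac{\hat H'}{\hat H}=\frac\Lambda2\Psi'+\frac{z(1+z)}{(1-z)Q}.$$

The last fraction has three separated simple poles on the unit circle, so it is $O(1/(1-|z|))$ in the disc. Integrating along a radius, we obtain on $|z|=\rho=1-\Lambda^{-2}$

$$\log|\hat H(z)|=\tfrac\Lambda2\big(\operatorname{Re}\Psi(z)-\Psi(0)\big)+O(\log\Lambda).$$

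By (3), up to factors $\Lambda^{\pm C}$, we have $\hat H(\rho)=T^{(1-\theta)/2}$, and $|\hat H(\rho z)|=T^{-\theta/2}$ for $z$ in the gap of $\Gamma_\phi$. Set $\hat h(z)=\hat H(\rho z)/\hat H(\rho)$. Its mean is $\rho\hat H'(\rho)/\hat H(\rho)\le C\Lambda^2$, which proves (16).

*Step 2: Cancelling the growth in (5).* We claim that for each $n\ge0$ there is a probability sequence $a$ on $\{0,1,\dots\}$ with

$$\sum_jja_j\le(1-2\epsilon)n,\qquad |\hat a|\le C|\Phi|^{-B(n)}\ \text{ on the gap}. \tag{17}$$

For $n$ below any fixed constant, the unit mass at $0$ suffices. For larger $n$, write $B=B(n)$. The generating function of the Jacobi polynomials [18, (4.4.5)] is

$$\sum_{j\ge0}\mathsf P_j^{(B,0)}(\cos\phi)z^j=2^BR^{-1}(1-z+R)^{-B}.$$

The Askey–Gasper inequality [15] states that $\sum_{j=0}^m\mathsf P_j^{(\alpha,0)}(x)\ge0$ for all $m\ge0$, $\alpha\ge0$ and $x\in[-1,1]$. Consequently

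$$A(z)=\frac{\Phi(z)^{-B}}{(1-z)R(z)}$$

has nonnegative Taylor coefficients.

Take $\rho=1-1/(\epsilon n)$ and $\hat a(z)=A(\rho z)/A(\rho)$. By (6), the mean of $a$ is

$$\rho\frac{A'(\rho)}{A(\rho)}\le B\frac{1-s}{2s}+\epsilon n+C\le(1-2\epsilon)n.$$

Since $\Phi(\rho)=1+O(1/n)$, we have $A(\rho)\ge c/(1-\rho)$. On the gap, $|1-\rho z|\ge c$ and $|R(\rho z)|\ge1-\rho$, while (6) gives $|\Phi(\rho z)|^{-B}\le C|\Phi(z)|^{-B}$. This proves (17).

*Step 3: Exact vanishing.* Let $0\le n\le T$. Put $\nu=h*a$ if $n\le N$, and $\nu=h^{*24}*a$ if $n>N$. Define

$$P_j=\sum_{i=j}^{j+n}\nu_i.$$

Then $0\le P\le1$, and $P_j=0$ for $j<-n$. Markov's inequality gives $P_0\ge2\epsilon h_0$ when $n\le N$. When $n>N$, the mean of $\nu$ is at most $(1-\epsilon)n$, so $P_0\ge\epsilon$. On the gap,

$$|\hat P|\le C|\hat\nu|\le\varepsilon_n|\Phi|^{-B(n)},$$

where $\varepsilon_n=\Lambda^CT^{-1/2}$ for $n\le N$ and $\varepsilon_n=\Lambda^CT^{-12}$ for $n>N$.

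Let $\mathcal B$ be the orthogonal projection of real $\ell^2$ onto the sequences whose transforms are supported in $\Gamma_\phi$. Let $S\subset\{j<-n\}$ have diameter at most $B(n)$; the empty set is allowed. If $q$ is supported on $S$, then $\langle P,q\rangle=0$. Hence, by (5),

$$|\langle P,\mathcal Bq\rangle|=|\langle P,(I-\mathcal B)q\rangle|\le\sup_{\rm gap}|\hat P\hat q|\le CB(n)\varepsilon_n\|\mathcal Bq\|_2.$$

Subtract from $\mathcal BP$ its projection onto $\{\mathcal Bq:\operatorname{supp}q\subset S\}$, and call the result $P^S$. It is orthogonal to every such $q$, so it vanishes on $S$. The subtracted part has norm at most $CB(n)\varepsilon_n$, and $\|P-\mathcal BP\|_2\le\varepsilon_n$.

In summary, $P^S$ has its transform supported in $\Gamma_\phi$, and

$$P_0\ge\sigma:=\Lambda^{-C}T^{(\theta-1)/2},\qquad P^S|_S=0,\qquad \|P^S-P\|_\infty\le\begin{cases}\Lambda^CT^{-1/2},&n\le N,\\ T^{-10},&n>N.\end{cases} \tag{18}$$

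### E. Lower Bound on the Static Regret

We build a resisting oracle in the sense of Nemirovski and Yudin [19]. One pulse is aimed at each round, and it is kept hidden for as long as the decisions permit.

*Step 1: The feasible set and the times of commitment.* Write $x=(x^{(1)},\dots,x^{(T)})$ with blocks $x^{(t)}\in\mathbb R^{T+1}$. Let

$$\mathcal C=\{x:\|x^{(t)}\|\le r\text{ for all }t\},\qquad r=\frac1{2\sqrt T}.$$

This set has diameter $1$. Put $K=2NB(N)\le\Lambda^C$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$.

Consider a target round $t\in[1,T]$ and a lead $0\le n<t$. A round $\lambda\in[1,t-n)$ is *near* if $n\le N$ and $\lambda\ge t-K$, and *far* otherwise. For near $\lambda$, let $E_\lambda$ be the projection onto the blocks with indices in $[t-K,t]$. For far $\lambda$, let $E_\lambda=I$. Define the bump

$$\chi_\lambda(x)=\chi\big(\|E_\lambda(x-x_\lambda)\|^2/r^2\big).$$

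A set $S\subset[1,t-n)$ is a *cluster* if its bumps are all positive at some common point of $\mathbb R^d$. The pair $(t,n)$ is *safe* if every cluster has a partition $S=S_0\cup S_1$ with

$$\operatorname{diam}S_0\le B(n),\qquad \sum_{\lambda\in S_1}\frac1{t-\lambda}\le\frac1N. \tag{19}$$

When $n\le N$, we require $S_0$ to be the near part and $S_1$ the far part.

The pair $(t,t-1)$ is trivially safe. Let $n_t$ be the smallest $n\ge0$ such that $(t,t-1),\dots,(t,n)$ are all safe, and put $\tau_t=t-n_t$. Safety of $(t,n)$ depends only on $x_1,\dots,x_{t-n-1}$. The oracle therefore recognizes round $\tau_t$ as soon as $x_{\tau_t}$ is played, before it answers. At that moment it chooses a unit vector $v_t$ in block $t$ orthogonal to $x_1,\dots,x_{\tau_t}$.

*Step 2: The losses.* Let

$$\beta(y)=\Big(\frac{\sin2\pi y}{2\pi y}\Big)^{2k},\qquad k=\lceil10\Lambda\rceil.$$

Then $0\le\beta\le1=\beta(0)$, and $\beta(y)\le T^{-20}$ for $|y|\ge1/2$. The spectrum of $\beta$ lies in $[-4\pi k,4\pi k]$.

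In round $\tau_t$, take the bumps, the partitions (19) and the pulse $P$ belonging to the safe pair $(t,n_t)$. For every cluster $S$ and every $j\in\mathbb Z$, define

$$\begin{aligned}Y_j^S&=\beta\Big(\frac{j-t}N\Big)\,P_{j-t}^{S_0-t}\prod_{\lambda\in S_1}\Big(1-\beta\Big(\frac{j-\lambda}{t-\lambda}\Big)\Big),\\ X_{t,j}(x)&=\sum_SY_j^S\prod_{\lambda\in S}\chi_\lambda(x)\prod_{\lambda\in[1,\tau_t)\setminus S}\big(1-\chi_\lambda(x)\big).\end{aligned} \tag{20}$$

The weights in the second line are nonnegative. They sum to one, since sets that are not clusters would have weight zero.

By (19), the transform of $Y^S$ is supported in $\Gamma_{\phi+8\pi k/N}\subset\Gamma_{\pi\theta}$. Also $Y^S$ vanishes on $S$. At $x=x_\lambda$ only sets containing $\lambda$ have positive weight, so $X_{t,\lambda}(x_\lambda)=0$ for $\lambda<\tau_t$.

Put $\kappa_j=\big(\frac{\sin(j/2K)}{j/2K}\big)^2$. This sequence is $\theta$-band-limited and lies in $[0,1]$. It exceeds $1/2$ for $|j|\le2K$, and its sum is at most $CK$. For a factor $\alpha\in(0,1)$ chosen below, define $f_j=F_j/2$, where

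$$F_j(x)=-\alpha\sum_{t=1}^TX_{t,j}(x)\langle v_t,x\rangle+\frac12\sum_{t=1}^T\kappa_{j-t}\|x^{(t)}\|^2+\frac{\|x\|^2}{2T}. \tag{21}$$

If $1\le j<\tau_t$, both factors of the term $X_{t,j}(x)\langle v_t,x\rangle$ vanish at $x_j$. That term contributes nothing to the value or the gradient in round $j$. Hence the oracle can answer using only the terms already chosen, and every answer is correct for the final losses. A deterministic algorithm run on these fixed losses plays the same points $x_1,\dots,x_T$.

*Step 3: Verification of the assumptions.* For fixed $x$, the sequence $\nabla F_j(x)$ is a finite linear combination of $\theta$-band-limited sequences. It remains to check convexity and the bounds on the derivatives.

Every $\lambda\in S_1$ satisfies $t-\lambda\ge N$. So the product in $Y_j^S$ is $1-O(T^{-19})$ when $|j-t|\le N/2$. For all other $j$, the first factor of $Y_j^S$ is at most $T^{-20}$. With $w_i=\beta(i/N)1_{|i|\le N/2}$, relation (18) gives

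$$X_{t,j}(x)=w_{j-t}P_{j-t}+U_{t,j}(x)+\tilde U_{t,j}(x). \tag{22}$$

Both remainders are weighted averages of the form in (20):

- $\tilde U_{t,j}$ involves at most $T$ bumps, and its coefficients are $O(T^{-10})$.
- $U_{t,j}$ is zero unless $n_t\le N$ and $|j-t|\le N/2$. In that case its coefficients are $w_{j-t}(P^{S_0-t}_{j-t}-P_{j-t})$, of size at most $\Lambda^Cr$. They depend only on the near part of $S$, so the far bumps sum out and at most $K$ bumps remain.

Consider such an average $M$, with $m$ bumps and coefficients bounded by $\delta$. It is multilinear in the bumps, so $\|\nabla M\|\le Cm\delta/r$ and $\|\nabla^2M\|\le Cm^2\delta/r^2$. These derivatives vanish outside the supports of the bumps. On those supports $|\langle v_t,x\rangle|\le r/4$. Hence, on all of $\mathbb R^d$, the function $M(x)\langle v_t,x\rangle$ has gradient at most $C(m+1)\delta$ and Hessian at most $Cm^2\delta/r$.

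Summed over $t$, the $U$ terms have gradient and Hessian at most $\Lambda^C$. They involve only blocks within $2K$ of $j$, where the first quadratic term of (21) has curvature at least $1/2$. The $\tilde U$ terms have total gradient and Hessian $O(T^{-6})$, and the last term of (21) has curvature $1/T$.

Choosing $\alpha=\Lambda^{-C_1}$ with $C_1$ large therefore gives $0\preceq\nabla^2F_j\preceq2I$ on $\mathbb R^d$ and $\|\nabla F_j\|\le2$ on $\mathcal C$, for every $j\in\mathbb Z$. Assumptions 1 and 2 hold with $L=G=1$.

*Step 4: The cost of a missed round.* Let $u=r\sum_tv_t\in\mathcal C$, and define the set of missed rounds

$$\mathcal M=\{t:\langle v_t,x_t\rangle\le r/2\}.$$

The leading term of (22) contributes

$$\alpha\sum_{t,j=1}^Tw_{j-t}P_{j-t}\big(r-\langle v_t,x_j\rangle\big)$$

to $\sum_{j=1}^T(F_j(x_j)-F_j(u))$. Every summand is nonnegative, because $P\ge0$ and $x_j\in\mathcal C$. Thus the constraint prevents the algorithm from making up for a miss later. We keep only the terms with $j=t\in\mathcal M$.

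The $U$ terms change the sum by at most $2T(N+1)\Lambda^Cr^2\le\Lambda^C$, and the $\tilde U$ terms by $o(1)$. The quadratic terms lower it by at most $CK$. Hence

$$2\mathcal R_s(T)\ge\tfrac12\alpha\sigma r|\mathcal M|-\Lambda^C. \tag{23}$$

*Step 5: Many rounds are missed.* Suppose $\lambda\le t'$ lie in a common cluster, for any target and lead, and $t'\notin\mathcal M$. Both $E_\lambda$ and $E_{t'}$ retain block $t'$. So $x_\lambda$ and $x_{t'}$ differ by less than $r/2$ in that block, and $\langle v_{t'},x_\lambda\rangle>0$. By the choice of $v_{t'}$, this forces

$$t'-\lambda<n_{t'}. \tag{24}$$

Now let $t\notin\mathcal M$. Then $n_t\ge1$, since otherwise $v_t\perp x_t$. We claim that at least one of the following holds:

- **(a)** $\displaystyle\sum_{\lambda\in\mathcal M,\ \lambda\le\tau_t}\frac1{t-\lambda}\ge\frac1K$.
- **(b)** Some $t'<t$ with $t'\notin\mathcal M$ satisfies $n_{t'}\ge(1+\epsilon)n_t$ and $t-t'\le Kn_{t'}$.

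Put $n=n_t-1$, so that $B(n)\ge(1+\epsilon)n_t$. The pair $(t,n)$ is unsafe. Take a cluster $S\subset[1,\tau_t]$ with no admissible partition, and suppose (a) fails. Then all elements of $S\cap\mathcal M$ are far, and they contribute less than $1/K\le1/(2N)$ to the sum in (19). In particular $S'=S\setminus\mathcal M$ is nonempty. Let $t'=\max S'$. By (24), $S'\subset(t'-n_{t'},t']$. There are three cases.

1. Suppose $n>N$. The choice $S_0=S'$ fails, so $n_{t'}>B(n)$. The choice $S_0=\emptyset$ also fails, so $n_{t'}/(t-t')>1/(2N)$.
2. Suppose $n\le N$ and the near part has diameter greater than $B(n)$. That part lies in $S'$, so $n_{t'}>B(n)$ and $t-t'\le K$.
3. Suppose $n\le N$ and the far part violates (19). Then $n_{t'}/\max(K,t-t')>1/(2N)$. Hence $n_{t'}>B(N)\ge B(n)$ and $t-t'<2Nn_{t'}$.

Each case gives (b), which proves the claim.

Starting from any $t\notin\mathcal M$, apply (b) repeatedly until a round $t''\le t$ satisfying (a) is reached. The leads grow geometrically along this chain, so $t-t''\le CKn_{t''}$. Every $\lambda\le\tau_{t''}$ has $t''-\lambda\ge n_{t''}$, and therefore $t-\lambda\le CK(t''-\lambda)$. It follows that

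$$\sum_{\lambda\in\mathcal M,\ \lambda<t}\frac1{t-\lambda}\ge\frac c{K^2}\qquad\text{for every }t\notin\mathcal M.$$

Summing over $t$ gives $(1+\Lambda)|\mathcal M|\ge c(T-|\mathcal M|)/K^2$, so $|\mathcal M|\ge T\Lambda^{-C}$. Since $\sigma rT\ge\Lambda^{-C}T^{\theta/2}$, inequality (23) gives $\mathcal R_s(T)\ge\Lambda^{-C}T^{\theta/2}$. Together with Theorem 2, this proves the main result.

**Theorem 3.** *Let $\theta_*=\frac2\pi\arcsin\frac13$. Consider deterministic algorithms that play in $\mathcal C$ and observe one gradient per round at the point played. Let Assumptions 1 and 2 hold with $L=G=D=1$, in unrestricted dimension. For each $\theta\ne\theta_*$ there is a constant $C=C(\theta)$ such that, for all large $T$,*

$$\begin{aligned}&\mathcal R_\theta^*(T)\le C\log T&&\text{if }0<\theta<\theta_*,\\ &T^{\theta/2}(\log T)^{-C}\le\mathcal R_\theta^*(T)\le T^{\theta/2}(\log T)^C&&\text{if }\theta_*<\theta\le1.\end{aligned}$$

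**Remark 3.** The lower bound uses dimension $T(T+1)$. By Step 2, it also holds when $f_t(x_t)$ is revealed. At $\theta_*$ the exponent jumps from $0$ to $\theta_*/2\approx0.108$. Above $\theta_*$, no deterministic scheme of holding or revisiting decisions improves on the exponent of a single prediction filter.

## V. Distributed Online Optimization

### A. Problem Formulation and Regrets

Agents $i\in\mathcal V$ communicate over a known, fixed, connected and undirected graph. Agent $i$ plays $x_{i,t}\in\mathbb R^d$, observes $\nabla f_{i,t}(x_{i,t})$, and sends one vector to each neighbor per round. The global loss $f_t=\sum_if_{i,t}$ satisfies Assumptions 1 and 2. The regrets of agent $i$ are given by (7) with $x_t=x_{i,t}$. Their averages over the agents are the discrete-time counterparts of the network regrets in [1].

### B. Algorithm Design

Fix a rooted spanning tree, and let $\tau$ be twice its depth. All agents play a common point $x_t$. Partial sums of local gradients move one level toward the root per round, and completed sums move one level away from it. Thus every agent knows $g_j=\nabla f_j(x_j)$ for all $j<t-\tau$ before round $t$.

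Let $I$ be the arc of frequencies within $\Delta/2$ of $\pi$. We need a finitely supported even sequence $\psi$ with

$$\psi_0=2\tau+1,\qquad \psi_1=\dots=\psi_\tau=0,\qquad \hat\psi\le0\ \text{ off }I. \tag{25}$$

Take a nonzero continuous even weight that is nonnegative and supported on $I$. The Gram matrix of $1,\cos\omega,\dots,\cos\tau\omega$ for this weight is nonsingular. So the weight times a suitable cosine polynomial has Fourier coefficients $2\tau+2,0,\dots,0$ at the indices $0,\dots,\tau$. Take a Fejér mean within uniform distance $1$ of this function, and subtract $1$. The result satisfies (25).

Let $M=\max\hat\psi$ and $\eta=1/(8ML)$. With a common $y_1\in\mathcal C$ and $y_t=y_1$ for $t\le1$, every agent computes

$$y_{j+1}=\Pi_{\mathcal C}(y_j-\eta g_j),\qquad x_t=y_{t-\tau}+\eta\sum_{j>\tau}\psi_jg_{t-j}. \tag{26}$$

The point $x_t$ depends only on gradients that have already arrived.

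### C. Static and Dynamic Regret

Since $\|y_t-y_{t-\tau}\|\le\eta\sum_{j=1}^\tau\|g_{t-j}\|$, the delay adds at most $\eta\tau\|g\|_2^2$ to the gradient descent bound. The coefficient of $\|g\|_2^2$ becomes $\eta(2\tau+1)/2=\eta\psi_0/2$. Hence (10) holds for the new $\psi$.

With the filter $q$ of Section III, (25) gives $\hat\psi\le4M|\hat q|^2$. By the choice of $\eta$, the integral term in (10) is again bounded by the right side of (11). The rest of the argument is unchanged.

**Theorem 4.** *Let the global losses satisfy Assumptions 1 and 2 with $\theta<1$, and let decisions be unconstrained. Under (26), every agent satisfies, for all $T$ and all comparators in $\mathcal C$,*

$$\mathcal R_d(T)\le4ML(D^2+2DV_T)+\frac{2LDV_T+4G^2/L}{1-\theta},$$

*where $M$ depends only on $\theta$ and $\tau$. In particular, the static regret of every agent is bounded above independently of $T$.*

## VI. Conclusions

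For smooth convex losses with bounded band-limited gradients, the constant regret of continuous time survives sampling at any rate above the Nyquist rate, provided decisions are unconstrained. This holds for one agent and over a fixed connected network. With constraints, deterministic algorithms in unrestricted dimension have a critical rate of $\pi/(2\arcsin\frac13)$ times the Nyquist rate. Faster sampling gives at most logarithmic regret, and slower sampling gives $T^{\theta/2}$ up to logarithmic factors.

Four questions remain open for the constrained problem: the behavior at $\theta=\theta_*$, whether the factor $\log T$ is needed below $\theta_*$, the effect of randomization, and the rates in fixed dimension.
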